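\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\ve}{\varepsilon}
\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\ltoo}{L^2(\Omega)}
\newcommand{\hoz}{H^1_0(\Omega)}
\newcommand{\hmo}{H^{-1}(\Omega)}
\newcommand{\hper}{H^1_{\textup{per}}(Y)}
\newcommand{\test}{\mathcal{T}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\tsto}{\stackrel{2\textup{s}}{\rightharpoonup}}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[lemma]{Remark}

\title{Homogenization of a Periodic Low-Cost Control Problem\\
by a Single Energy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
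Mahadevan and Muthukumar identified the $\Gamma$-limit of a low-cost
control problem with Dirichlet-type integral, for admissible periodic
coefficients and any non-empty closed convex set of controls. We give a
short, self-contained proof of their theorem. Both halves of the
$\Gamma$-convergence come from one lower bound for energies. It is
applied first to the matrix $B$ of the cost and then to $\lambda A-B$,
where $A$ is the matrix of the state equation and $\lambda$ is a large
constant. No adjoint state, corrector theorem, div-curl lemma or convex
duality is needed.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\rn$, $n\ge1$, be open and bounded, and let
$Y=(0,1)^n$. Throughout, $\ve$ runs through an arbitrary sequence of
positive numbers tending to zero. For a function $\phi(x,y)$ which is
$Y$-periodic in $y$, we write $\phi^\ve(x)=\phi(x,x/\ve)$.

We are given two matrices $A(x,y)$ and $B(x,y)$, $Y$-periodic in $y$,
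whose entries are admissible for two-scale convergence (cf.
\S\ref{sec:ts}). The matrix $B$ is symmetric, while $A$ need not be. For
some positive constants $\alpha,\beta,c,d$,
\begin{equation}\label{eq:bounds}
A\xi\cdot\xi\ge\alpha|\xi|^2,\qquad |A\xi|\le\beta|\xi|,\qquad
c|\xi|^2\le B\xi\cdot\xi\le d|\xi|^2,\qquad\forall\xi\in\rn.
\end{equation}
As usual, such bounds are understood to hold almost everywhere both for
$A,B$ and for each $A^\ve,B^\ve$. Fix $f\in\ltoo$ and a non-empty closed
convex set $U\subset\ltoo$. The control problem is to minimize
\begin{equation}\label{eq:cost}
J_\ve(\theta)=\frac12\int_\Omega B^\ve\nabla u_\ve\cdot\nabla u_\ve\,dx
+\frac{N_\ve}{2}\|\theta\|_2^2
\end{equation}
over $\theta\in U$, where $N_\ve>0$ and the state $u_\ve\in\hoz$ solves
\begin{equation}\label{eq:state}
-\dv(A^\ve\nabla u_\ve)=f+\theta\quad\text{in }\Omega.
\end{equation}

For a fixed weight $N_\ve=N$, this problem was homogenized by Kesavan
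and Saint Jean Paulin \cite{ksjp} through its optimality system. The
limit cost involves a matrix $B^\sharp$ which depends on both $A$ and
$B$. In the \emph{low-cost} case $N_\ve=\ve$, the cost no longer bounds
the optimal controls in $\ltoo$, but only in $\hmo$. Partial results,
for the positive cone as control set, were obtained in \cite{km,mn}.
Mahadevan and Muthukumar \cite[Theorem 4.1]{mm} then treated every $U$:
the functionals $J_\ve$ $\Gamma$-converge in the weak topology of
$\hmo$, and the minimizers and the minima converge. This is the theorem
we reprove. Their separate result on controls converging to measures is
not discussed here.

The proof in \cite{mm} takes its two inequalities from different
sources. The lower bound combines a homogenization theorem for weakly
converging data \cite[Theorem 2.1]{mn}, the structure theorem for
two-scale limits of gradients, and a semicontinuity result. The last of
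these is proved by Fenchel duality and an interchange of supremum and
integral. The upper bound is quoted from Kesavan and Rajesh \cite{kr}
and belongs to the theory of $H$-convergence. A later proof of that
result, for general sequences of symmetric matrices, is due to Ghosh and
Vanninathan \cite[Theorem 2.1 and Remark 2.1]{gv}. It uses an adjoint
state, auxiliary oscillating test functions and several applications of
the div-curl lemma.

Our main observation is that \emph{the upper bound follows from the
lower bound}. The lower bound holds for every non-negative linear
combination of $A$ and $B$, and $\frac d\alpha A-B$ is one of them. For
strongly converging data the energy of $A$ converges, by the equation
itself, and what remains is an upper bound for the energy of $B$. The
lower bound, in turn, needs only one integration by parts and the
expansion of a square. Since adding a constant skew-symmetric matrix to
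$A$ does not change \eqref{eq:state}, that one integration by parts gives
both the cell equation and the gradient structure of the two-scale
limit. Thus no homogenization theorem has to be quoted.

Several ingredients are borrowed. The formulation by
$\Gamma$-convergence, and the plan of reading the lower bound off the
two-scale limit of the gradients, are those of \cite{mm}.
Lemma~\ref{lm:ts}, the test functions $\ve\phi^\ve$ and the proof of
semicontinuity by expanding a square go back to Nguetseng \cite{ng} and
Allaire \cite{al}. That the two-scale method tolerates data which are
unbounded in $\ltoo$ is due to Muthukumar and Nandakumaran \cite{mn}. The
passage from $B$ to $\frac d\alpha A-B$ imitates the classical deduction
of dominated convergence from Fatou's lemma.

In \S\ref{sec:prelim} we fix the definitions and prove the two facts on
two-scale convergence that we use. The energy inequality is proved in
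\S\ref{sec:energy}. In \S\ref{sec:cost} we deduce the theorem, and then
add two complements on which its proof does not depend.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_2$ for the norm of $\ltoo$ or of
$L^2(\Omega\times Y)$, and $\|\cdot\|_{-1}$ for the norm of $\hmo$ dual
to $\|\nabla\cdot\|_2$.

\subsection{$\Gamma$-convergence}

As in \cite{mm}, we use the sequential notion. Functionals $F_\ve$
\emph{$\Gamma$-converge} to $F$ in the weak topology of $\hmo$ if, for
every $\theta\in\hmo$,
\begin{enumerate}[(i)]
\item $\liminf F_\ve(\theta_\ve)\ge F(\theta)$ for every sequence
$\theta_\ve\wto\theta$;
\item $\limsup F_\ve(\theta_\ve)\le F(\theta)$ for some sequence
$\theta_\ve\wto\theta$.
\end{enumerate}

\subsection{Two-scale convergence}\label{sec:ts}

Let $\test=\mathcal{D}[\Omega;C^\infty_{\textup{per}}(Y)]$. This algebra
is dense in $L^2(\Omega\times Y)$ and, by Riemann sums,
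$\int_\Omega\phi^\ve\to\int_{\Omega\times Y}\phi$ for $\phi\in\test$. A
bounded sequence $\{v_\ve\}\subset\ltoo$ \emph{two-scale converges} to
$v\in L^2(\Omega\times Y)$, written $v_\ve\tsto v$, if
\[
\int_\Omega v_\ve\phi^\ve\,dx\to\int_{\Omega\times Y}v\phi\,dy\,dx,
\quad\forall\phi\in\test.
\]
Taking $\phi$ independent of $y$, we see that $v_\ve$ then converges
weakly in $\ltoo$ to $\int_Yv\,dy$. A function $a(x,y)$ is
\emph{admissible} if $a^\ve\tsto a$ and $\|a^\ve\|_2\to\|a\|_2$. In
particular, the elements of $\test$ are admissible.

\begin{lemma}[cf. \cite{ng,al}]\label{lm:ts}
Let $\|v_\ve\|_2\le C$.
\begin{enumerate}[(a)]
\item A subsequence of $\{v_\ve\}$ two-scale converges.
\item Let $a$ be admissible, with $a$ and the $a^\ve$ uniformly bounded.
If $v_\ve\tsto v$, then $a^\ve v_\ve\tsto av$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The linear forms $\ell_\ve(\phi)=\int_\Omega v_\ve\phi^\ve$ satisfy
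$\limsup|\ell_\ve(\phi)|\le C\|\phi\|_2$ on $\test$. A diagonal
subsequence converges on a countable $L^2$-dense subset of $\test$ and
hence, by this bound, on all of $\test$. The Riesz theorem represents
the limit by an element of $L^2(\Omega\times Y)$.

(b) Let $\phi,\psi\in\test$. Expanding the square gives
$\|a^\ve-\psi^\ve\|_2\to\|a-\psi\|_2$. Writing $a=\psi+(a-\psi)$ and
using $\psi\phi\in\test$, we get
\[
\limsup_{\ve\to0}\left|\int_\Omega a^\ve v_\ve\phi^\ve\,dx
-\int_{\Omega\times Y}av\phi\,dy\,dx\right|
\le(C+\|v\|_2)\,\|\phi\|_\infty\,\|a-\psi\|_2.
\]
Now let $\psi\to a$ in $L^2(\Omega\times Y)$.
\end{proof}

\subsection{The limit matrices}

For a.e. $x$ and every $\xi\in\rn$, the Lax--Milgram theorem gives a
unique $\chi_\xi(x,\cdot)\in\hper/\mathbb{R}$ solving the periodic cell
problem
\begin{equation}\label{eq:cell}
\dv_y\big(A(x,y)[\xi+\nabla_y\chi_\xi(x,y)]\big)=0.
\end{equation}
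The same theorem, applied in $L^2[\Omega;\hper/\mathbb{R}]$, shows that
$\chi_\xi$ is measurable in $x$. Define the matrix $Q(x,y)$ by
$Q\xi=\xi+\nabla_y\chi_\xi$; it is denoted by $P+I$ in \cite{mm}. For a
bounded matrix $M(x,y)$, set
\[
M^\sharp(x)=\int_YQ^tMQ\,dy.
\]
This defines $B^\sharp$ and the homogenized matrix $A_0:=A^\sharp$.
Since $Q\eta-\eta$ is a periodic gradient, \eqref{eq:cell} gives
$\int_YAQ\xi\cdot Q\eta\,dy=\int_YAQ\xi\cdot\eta\,dy$ for all
$\xi,\eta\in\rn$. That is,
\begin{equation}\label{eq:flux}
A_0=\int_YAQ\,dy.
\end{equation}
Jensen's inequality and the case $\eta=\xi$ yield
$|\xi|\le\|Q(x,\cdot)\xi\|_{L^2(Y)}\le\frac\beta\alpha|\xi|$. Hence
$A_0$ and $B^\sharp$ are bounded and uniformly elliptic.

\section{Energy bounds}\label{sec:energy}

In this section the data $g_\ve\in\ltoo$ satisfy
\begin{equation}\label{eq:data}
g_\ve\wto g\text{ weakly in }\hmo\qquad\text{and}\qquad
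\ve\|g_\ve\|_2\to0.
\end{equation}
Let $v_\ve,v_0\in\hoz$ solve $-\dv(A^\ve\nabla v_\ve)=g_\ve$ and
$-\dv(A_0\nabla v_0)=g$. We regard the energies
\[
E_\ve(M)=\int_\Omega M^\ve\nabla v_\ve\cdot\nabla v_\ve\,dx,\qquad
E_0(M)=\int_\Omega M^\sharp\nabla v_0\cdot\nabla v_0\,dx
\]
as linear functions of the matrix $M$.

\begin{prop}\label{prop:lower}
Assume \eqref{eq:data}. Then $v_\ve\wto v_0$ weakly in $\hoz$. Moreover,
if $M$ is a linear combination of $A$ and $B$ such that the quadratic
forms of $M$ and of each $M^\ve$ are non-negative a.e., then
\begin{equation}\label{eq:lower}
\liminf_{\ve\to0}E_\ve(M)\ge E_0(M).
\end{equation}
\end{prop}

\begin{proof}
We have $\alpha\|\nabla v_\ve\|_2\le\|g_\ve\|_{-1}$. So, by
Lemma~\ref{lm:ts}(a), any subsequence has a further subsequence along
which $v_\ve\wto w$ in $\hoz$ and $\nabla v_\ve\tsto Z$, with
$\int_YZ\,dy=\nabla w$.

Let $S$ be a constant skew-symmetric matrix. Then
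$\dv(S\nabla v_\ve)=0$ in the sense of distributions. Testing the
equation for $v_\ve$ with $\ve\phi^\ve$, where $\phi\in\test$, therefore
gives
\[
\int_\Omega(A^\ve+S)\nabla v_\ve\cdot
\big[(\nabla_y\phi)^\ve+\ve(\nabla_x\phi)^\ve\big]\,dx
=\ve\int_\Omega g_\ve\phi^\ve\,dx.
\]
The right side tends to zero by \eqref{eq:data}. By
Lemma~\ref{lm:ts}(b),
\[
\int_{\Omega\times Y}(A+S)Z\cdot\nabla_y\phi\,dy\,dx=0.
\]
Take $\phi=\varphi(x)\psi(y)$, with $\varphi\in\mathcal{D}(\Omega)$ and
$\psi$ in the (countable) trigonometric system. Choosing first $S=0$ and
then $S=e_i\otimes e_j-e_j\otimes e_i$, we find that, for a.e. $x$, the
periodic field $Z(x,\cdot)$ satisfies
\[
\dv_y(AZ)=0,\qquad
\partial_{y_i}Z_j=\partial_{y_j}Z_i\quad(1\le i,j\le n).
\]
By the second relation, the $k$-th Fourier coefficient of $Z(x,\cdot)$ is
parallel to $k$ for $k\ne0$. So $Z(x,\cdot)$ is the sum of its mean
$\nabla w(x)$ and the gradient of a function in $\hper$. The first
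relation is then the cell problem \eqref{eq:cell}, whence $Z=Q\nabla w$.

By Lemma~\ref{lm:ts}(b) and \eqref{eq:flux},
$A^\ve\nabla v_\ve\wto\int_YAZ\,dy=A_0\nabla w$ weakly in $(\ltoo)^n$.
Thus $-\dv(A_0\nabla w)=g$, that is, $w=v_0$. As the limits do not depend
on the subsequence, $v_\ve\wto v_0$ and
$\nabla v_\ve\tsto Z=Q\nabla v_0$ along the whole sequence.

Now let $\Phi\in\test^n$. Expanding
$M^\ve(\nabla v_\ve-\Phi^\ve)\cdot(\nabla v_\ve-\Phi^\ve)\ge0$ and using
Lemma~\ref{lm:ts}(b) for the entries of $A$ and $B$, we obtain
\begin{align*}
E_\ve(M)&\ge\int_\Omega
\big[(M+M^t)^\ve\nabla v_\ve-M^\ve\Phi^\ve\big]\cdot\Phi^\ve\,dx\\
&\longrightarrow\int_{\Omega\times Y}
\big[(M+M^t)Z-M\Phi\big]\cdot\Phi\,dy\,dx.
\end{align*}
As $\Phi\to Z$ in $(L^2(\Omega\times Y))^n$, the last integral tends to
$\int_{\Omega\times Y}MZ\cdot Z\,dy\,dx=E_0(M)$.
\end{proof}

For strongly converging data, the same inequality gives the opposite
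bound.

\begin{cor}\label{cor:upper}
If \eqref{eq:data} holds and $g_\ve\to g$ strongly in $\hmo$, then
$E_\ve(B)\to E_0(B)$.
\end{cor}

\begin{proof}
Since $v_\ve\wto v_0$, we have
$E_\ve(A)=\langle g_\ve,v_\ve\rangle\to\langle g,v_0\rangle=E_0(A)$. By
\eqref{eq:bounds}, we may take $M=\frac d\alpha A-B$ in
\eqref{eq:lower}, which then reads
\[
\frac d\alpha E_0(A)-\limsup_{\ve\to0}E_\ve(B)\ge
\frac d\alpha E_0(A)-E_0(B).
\]
Thus $\limsup E_\ve(B)\le E_0(B)$. The choice $M=B$ gives
$\liminf E_\ve(B)\ge E_0(B)$.
\end{proof}

\section{The low-cost problem --- Periodic case}\label{sec:cost}

We return to \eqref{eq:cost}--\eqref{eq:state}. Let $F_\ve$ be equal to
$J_\ve$ on $U$ and to $+\infty$ on $\hmo\setminus U$. Let $V$ be the
closure of $U$ in $\hmo$; being convex, it is also the weak closure. For
$\theta\in\hmo$, let $u(\theta)\in\hoz$ solve
$-\dv(A_0\nabla u(\theta))=f+\theta$, and put
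\[
F(\theta)=
\begin{cases}
\displaystyle\frac12\int_\Omega
B^\sharp\nabla u(\theta)\cdot\nabla u(\theta)\,dx&\text{if }\theta\in V,\\[2mm]
+\infty&\text{otherwise.}
\end{cases}
\]
The Dirichlet-type terms of $J_\ve$ and $F$ can be written as
$q_\ve(f+\theta)$ and $q_0(f+\theta)$, where $q_\ve$ and $q_0$ are
continuous quadratic forms on $\hmo$. Since $A^\ve,A_0$ are uniformly
bounded and $B^\ve,B^\sharp$ are uniformly elliptic, there is a
$\kappa>0$, independent of $\ve$, such that
\begin{equation}\label{eq:coercive}
q_\ve(g)\ge\kappa\|g\|_{-1}^2,\qquad q_0(g)\ge\kappa\|g\|_{-1}^2,
\qquad\forall g\in\hmo.
\end{equation}
So $J_\ve$ on $U\subset\ltoo$, and $F$ on $V\subset\hmo$, are continuous,
strictly convex and coercive. Each has a unique minimizer, denoted by
$\theta_\ve^*$ and $\theta^*$, respectively.

The case $N_\ve=\ve$ of the following statement is
\cite[Theorem 4.1]{mm}.

\begin{thm}\label{thm:main}
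Let $A$ and $B$ be admissible periodic matrices satisfying
\eqref{eq:bounds}, with $B$ symmetric, and let $U\subset\ltoo$ be
non-empty, closed and convex. Suppose that $N_\ve\to0$ and
$\ve^2/N_\ve\to0$. Then $F$ is the $\Gamma$-limit of $F_\ve$ for the weak
topology of $\hmo$. Moreover, $\theta_\ve^*\wto\theta^*$ weakly in $\hmo$
and $F_\ve(\theta_\ve^*)\to F(\theta^*)$.
\end{thm}

\begin{proof}
Note first that
\begin{equation}\label{eq:penalty}
\sup_\ve N_\ve\|\theta_\ve\|_2^2<\infty\quad\Longrightarrow\quad
\ve\|f+\theta_\ve\|_2\to0.
\end{equation}

\emph{The $\liminf$-inequality.} Let $\theta_\ve\wto\theta$ in $\hmo$. We
may assume that $\liminf F_\ve(\theta_\ve)$ is finite, and pass to a
subsequence of finite terms which attains it. Then $\theta_\ve\in U$,
$\theta\in V$ and, by \eqref{eq:penalty}, $g_\ve=f+\theta_\ve$ satisfies
\eqref{eq:data}. Proposition~\ref{prop:lower} with $M=B$ gives
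\[
\liminf_{\ve\to0}F_\ve(\theta_\ve)\ge
\liminf_{\ve\to0}q_\ve(f+\theta_\ve)\ge q_0(f+\theta)=F(\theta).
\]

\emph{The $\limsup$-inequality.} Only $\theta\in V$ needs attention. Set
\[
m_\ve=\inf_{\eta\in U}
\big(\|\eta-\theta\|_{-1}+N_\ve\|\eta\|_2^2\big).
\]
For each fixed $\eta\in U$ we have
$\limsup m_\ve\le\|\eta-\theta\|_{-1}$, so $m_\ve\to0$. Choose
$\eta_\ve\in U$ attaining the infimum to within $\ve$. Then
$\eta_\ve\to\theta$ strongly in $\hmo$ and
$N_\ve\|\eta_\ve\|_2^2\to0$. By \eqref{eq:penalty} and
Corollary~\ref{cor:upper}, $F_\ve(\eta_\ve)\to F(\theta)$.

\emph{The minimizers.} Let $\eta_\ve$ be the sequence just constructed,
for $\theta=\theta^*$. Since $F_\ve(\theta_\ve^*)\le F_\ve(\eta_\ve)$, we
have $\limsup F_\ve(\theta_\ve^*)\le F(\theta^*)$, and
$\{\theta_\ve^*\}$ is bounded in $\hmo$ by \eqref{eq:coercive}. Along any
subsequence with a weak limit $\bar\theta$,
\[
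F(\bar\theta)\le\liminf_{\ve\to0}F_\ve(\theta_\ve^*)\le
\limsup_{\ve\to0}F_\ve(\theta_\ve^*)\le F(\theta^*).
\]
By uniqueness of the minimizer, $\bar\theta=\theta^*$. Hence the whole
sequence converges weakly to $\theta^*$, and the same inequalities show
that $F_\ve(\theta_\ve^*)\to F(\theta^*)$.
\end{proof}

The convergence of the optimal controls is, in fact, strong.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main},
$\theta_\ve^*\to\theta^*$ strongly in $\hmo$. The optimal states converge
weakly in $\hoz$ to $u(\theta^*)$, and
$N_\ve\|\theta_\ve^*\|_2^2\to0$.
\end{cor}

\begin{proof}
Let $\eta_\ve\to\theta^*$ be as above. By \eqref{eq:coercive}, the
parallelogram law and the minimality of $\theta_\ve^*$ on the convex set
$U$,
\[
\frac\kappa2\|\eta_\ve-\theta_\ve^*\|_{-1}^2
\le F_\ve(\eta_\ve)+F_\ve(\theta_\ve^*)
-2F_\ve\Big(\frac{\eta_\ve+\theta_\ve^*}{2}\Big)
\le F_\ve(\eta_\ve)-F_\ve(\theta_\ve^*)\to0.
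\]
By \eqref{eq:penalty}, Proposition~\ref{prop:lower} and
Corollary~\ref{cor:upper} apply to $g_\ve=f+\theta_\ve^*$. They give the
convergence of the states and $q_\ve(f+\theta_\ve^*)\to F(\theta^*)$.
Since $F_\ve(\theta_\ve^*)$ has the same limit, the penalty tends to
zero.
\end{proof}

\begin{rmrk}\label{rm:sharp}
The theorem can fail for $N_\ve=\ve^2$. Take $\Omega=(0,1)$, $f=0$,
$U=\ltoo$, $A=1$ and $B(y)=2+\cos2\pi y$, so that $A_0=1$ and
$B^\sharp=2$. For $0\ne u\in\mathcal{D}(\Omega)$ and $t>0$, put
\[
u_\ve=u-\frac{t\ve}{2\pi}\,u'\sin\frac{2\pi x}{\ve},\qquad
\theta_\ve=-u_\ve'',\qquad\theta=-u''.
\]
Uniformly in $x$, we have $u_\ve'=u'[1-t\cos(2\pi x/\ve)]+O(\ve)$ and
$\ve u_\ve''=2\pi t\,u'\sin(2\pi x/\ve)+O(\ve)$. Hence $u_\ve\wto u$ in
$\hoz$, $\theta_\ve\wto\theta$ in $\hmo$, and
\[
\int_\Omega B^\ve|u_\ve'|^2\,dx\to(2-t+t^2)\|u'\|_2^2,\qquad
\ve^2\|\theta_\ve\|_2^2\to2\pi^2t^2\|u'\|_2^2.
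\]
For $t<1/(1+2\pi^2)$, this gives
$\lim F_\ve(\theta_\ve)<\|u'\|_2^2=F(\theta)$. The first limit also shows
that \eqref{eq:lower} can fail if the second condition in
\eqref{eq:data} is dropped, even though $v_\ve\wto v_0$. So
\cite[Conjecture 1]{mm} is false as stated there.
\end{rmrk}

\section*{Conclusion}

For admissible periodic coefficients, the low-cost problem with
Dirichlet-type cost is homogenized by the single inequality
\eqref{eq:lower}, for all weights with $\ve^2\ll N_\ve\ll1$. By
Remark~\ref{rm:sharp}, the result depends on how the weight compares with
the square of the period. An extension to non-periodic coefficients would
therefore need a hypothesis relating the weight to the scale of their
oscillations.

\begin{thebibliography}{9}

\bibitem{al} G.~Allaire, Homogenization and two-scale convergence,
\emph{SIAM J. Math. Anal.} 23 (1992), 1482--1518.

\bibitem{gv} T.~Ghosh and M.~Vanninathan, Convergence relative to a
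microstructure: properties, optimal bounds and application,
arXiv:1608.04603.

\bibitem{km} S.~Kesavan and T.~Muthukumar, Low-cost control problems on
perforated and non-perforated domains, \emph{Proc. Indian Acad. Sci.
Math. Sci.} 118 (2008), 133--157.

\bibitem{kr} S.~Kesavan and M.~Rajesh, On the limit matrix obtained in
the homogenization of an optimal control problem, \emph{Proc. Indian
Acad. Sci. Math. Sci.} 112 (2002), 337--346.

\bibitem{ksjp} S.~Kesavan and J.~Saint Jean Paulin, Homogenization of an
optimal control problem, \emph{SIAM J. Control Optim.} 35 (1997),
1557--1573.

\bibitem{mm} R.~Mahadevan and T.~Muthukumar, Homogenization of some
low-cost control problems, arXiv:0910.2761. All numbering and comparisons
refer to this preprint. The journal version (Homogenization of some cheap
control problems, \emph{SIAM J. Math. Anal.} 43, 2011) was not consulted.

\bibitem{mn} T.~Muthukumar and A.~K.~Nandakumaran, Homogenization of
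low-cost control problems on perforated domains, \emph{J. Math. Anal.
Appl.} 351 (2009), 29--42.

\bibitem{ng} G.~Nguetseng, A general convergence result for a functional
related to the theory of homogenization, \emph{SIAM J. Math. Anal.} 20
(1989), 608--623.

\end{thebibliography}

\end{document}
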